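\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ltl}{\textrm{LTL}}
\newcommand{\prompt}{\textrm{PROMPT--LTL}}
\newcommand{\twoexp}{\textsc{2ExpTime}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\R}{\mathbin{\mathbf{R}}}
\newcommand{\Fp}{\mathbf{F_P}}
\newcommand{\col}{\mathit{col}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\ev}{\mathit{ev}}
\newcommand{\arch}{\mathcal{A}}
\newcommand{\nats}{\mathbb{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}

\title{Distributed PROMPT--LTL Synthesis with\\
Byzantine Faults under Partial Synchrony}
\author{Claude}
\date{Autonomous unpublished manuscript}

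\begin{abstract}
We study the synthesis of message-passing protocols for an undirected network
of $n\ge 2$ processes, of which up to $b$ are Byzantine and up to $c$ others
crash. The delays of the correct processes are bounded by a number~$k$ that the
protocol does not know. Specifications are \prompt{} formulas over inputs,
outputs, and fault flags, and the bound on their prompt eventualities has to
hold for all executions with the same~$k$. Memory and message size are
unrestricted. We show that realizability is decidable if, and only if,
$n>3b+2c$ and no set of at most $2b+c$ processes disconnects the network. For
each fixed architecture of this kind, the problem is \twoexp-complete, as is
\ltl{} synthesis for a single process, and every realizable specification has
an implementation whose response bound is polynomial in~$k$. For all other
architectures, already \ltl{} realizability is undecidable. The main new tool
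is a game that applies the alternating color technique on several time scales
at once.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Reactive synthesis turns a specification in Linear Temporal Logic (\ltl) into
an implementation that satisfies it. For a single process, the underlying
realizability problem is \twoexp-complete~\cite{PR89,Rosner}. For distributed
systems it is undecidable in general~\cite{PR90}. In the synchronous
shared-variable model, decidability requires an architecture without
information forks~\cite{FS05}. In the asynchronous one, two processes suffice
for undecidability~\cite{SF06}.

\prompt~\cite{KPV09} adds to \ltl{} an eventually operator whose waiting time
is bounded by an unspecified constant. Jacobs, Tentrup, and
Zimmermann~\cite{JTZ} brought this logic to distributed synthesis. They observed
that a scheduler that is merely fair can defeat every bound, and proposed to ask
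for one implementation such that \emph{for every bound~$k$ on the scheduler,
there is a bound~$l$ on the response times}. They gave a semi-decision procedure
for finite-state implementations, and showed that assume-guarantee
specifications with this quantifier pattern may need infinite memory.

A delay bound that exists but is unknown to the processes is also the defining
assumption of \emph{partial synchrony}~\cite{DLS88}, the standard setting for
fault-tolerant replication. There, the quantifier pattern of Jacobs et al.\
expresses a requirement that \ltl{} misses. If $k$ bounds the delays of the
correct processes only, then the existence of $l$ says that faulty processes
cannot slow the system down arbitrarily. This is a known concern in Byzantine
replication~\cite{Prime}. It is therefore natural to ask whether partially
synchronous fault-tolerant protocols with such guarantees can be synthesized.

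\subsection{Our Contributions}

We answer this question for all undirected networks and all fault thresholds.
Let there be $n\ge2$ processes, at most $b$ Byzantine faults, and at most $c$
crashes. Theorem~\ref{thm:main} states that \prompt{} realizability is
\twoexp-complete for every fixed architecture in which $n>3b+2c$ and no set of
at most $2b+c$ processes disconnects the network. It is undecidable for every
other architecture, even for \ltl. For $c=0$, this is the classical condition
for Byzantine agreement~\cite{Dolev82,FLM86}. Thus, wherever Byzantine agreement
is possible, one can decide which other specifications are realizable.

The proof also yields a normal form. In the decidable architectures, every
realizable specification is realized by replicating a finite-state machine
equipped with $O(n)$ counters. Its response bound is $O(k^5)$, however fast the
bound of the original implementation grows.

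Our model differs from that of Jacobs et al.\ in ways that matter for these
results. Processes exchange messages of unbounded size and need not be
finite-state. Specifications refer to inputs, outputs, and faults, but not to
messages or to the scheduler. They may contain arbitrary \ltl{} assumptions, but
timeliness is the only prompt assumption.

We first reduce the problem to the synthesis of a central controller with
delayed and unreliable information. This step uses standard tools from
distributed computing. The difficulty lies in the resulting problem. The
controller does not know who is correct, so it has to meet one assume-guarantee
condition for each candidate set of correct processes, and these conditions
concern different time scales. Moreover, a delay that occurs late increases $k$
and thereby relaxes deadlines that have already passed. We capture both effects
in a finite game, in which processes are ranked by speed and color changes can
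be revoked.

\subsection{Related Work}

Fijalkow, Maubert, Murano, and Vardi~\cite{FMMV20} solved assume-guarantee
synthesis for \prompt{} in the centralized setting. Our assumptions have a more
special form than theirs, but we need a conjunction of assume-guarantee
conditions and imperfect information. Games in which bounds are announced during
the play were solved by Colcombet and G\"oller~\cite{CG16}. Our bounds are never
announced.

Dimitrova and Finkbeiner~\cite{DF09} decide fault-tolerant synthesis for fully
connected synchronous systems with external specifications. Gastin and
Sznajder~\cite{GS13} decide fault-free asynchronous synthesis for strongly
connected networks by distributing a central strategy, a plan that we follow as
well. B\'erard et al.~\cite{BBBFS20} treat two synchronous processes with a
dynamic link. Recently, Bollig et al.~\cite{Bollig26} decided \ltl{} synthesis
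under a class of $\omega$-regular message adversaries, using a uniform bound on
the number of rounds needed for consensus after every history. In our model, the
time needed for consensus depends on the unknown~$k$. Without timing
assumptions, solvability is undecidable already for finite tasks and two
crashes~\cite{GK99,HR97}. Incomplete methods for Byzantine faults appear
in~\cite{FT15,BBJ16}.

\subsection{Structure}

Section~\ref{sec:prompt} recalls \prompt, and Section~\ref{sec:model} presents
the model and the main theorem. The reduction to controllers is in
Section~\ref{sec:central} and the synthesis of controllers in
Section~\ref{sec:game}. Section~\ref{sec:lower} proves the lower bounds,
Section~\ref{sec:beyond} treats stronger logics, and Section~\ref{sec:conc}
lists open problems.

\section{\prompt}\label{sec:prompt}

Over a finite set $\mathrm{AP}$ of propositions, \prompt{} has the syntax
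\[
\psi ::= a\mid\neg a\mid\psi\wedge\psi\mid\psi\vee\psi\mid\X\psi
\mid\psi\U\psi\mid\psi\R\psi\mid\Fp\psi .
\]
A formula is evaluated on a word $w\in(2^{\mathrm{AP}})^\omega$ with respect to
a bound~$l$. The formula $\Fp\psi$ holds at position~$t$ if $\psi$ holds at one
of $t,\dots,t+l$. The other operators, and the derived operators $\F$ and $\G$,
are those of \ltl. We write $(w,l)\models\psi$ if $\psi$ holds at position~$0$.
This relation is preserved when $l$ increases. Formulas without $\Fp$ may be
negated freely.

\paragraph{The Alternating Color Technique}
A \emph{coloring} of $w$ adds truth values for a fresh proposition~$r$. Its
\emph{blocks} are the maximal intervals on which $r$ is constant. It is
\emph{$l$-spaced} if it has infinitely many blocks, all of length at least~$l$,
and \emph{$l$-bounded} if all blocks have length at most~$l$. The \ltl{} formula
$\col(\psi)$ is obtained by recursively replacing each subformula $\Fp\chi$ with
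\[
(r\rightarrow r\U(\neg r\U\chi))\wedge(\neg r\rightarrow\neg r\U(r\U\chi))
\]
and adding the conjunct $\G\F r\wedge\G\F\neg r$. It has linearly many
subformulas.

\begin{lemma}[{\cite[Lemma~2.1]{KPV09}}]\label{lem:color}
Let $l\ge1$.
\begin{enumerate}
\item If $(w,l)\models\psi$, then every $l$-spaced coloring of $w$ satisfies
$\col(\psi)$.
\item If an $l$-bounded coloring of $w$ satisfies $\col(\psi)$, then
$(w,2l)\models\psi$.
\end{enumerate}
\end{lemma}

\section{Partially Synchronous Distributed Synthesis}\label{sec:model}

\paragraph{Architectures and Specifications}
An \emph{architecture} $\arch=\langle P,E,b,c\rangle$ consists of an undirected
graph $(P,E)$ on $n\ge2$ processes and two numbers $b,c\in\nats$. We put
$f=b+c$, and regard every process as its own neighbor.

A \emph{specification} declares a finite set~$I$ of inputs and, for each
process~$p$, a set $I_p\subseteq I$ of visible inputs and a finite set~$O_p$ of
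outputs. The sets $O_p$ are disjoint from each other and from~$I$. It further
contains a \prompt{} formula~$\psi$ over the inputs, the outputs, and flags
$\mathit{byz}_p$ and $\mathit{crash}_p$ for $p\in P$. We denote the whole
specification by~$\psi$, and abbreviate
$\neg\mathit{byz}_p\wedge\neg\mathit{crash}_p$ by $\ok_p$.

\paragraph{Implementations}
In a \emph{step}, process~$p$ reads a valuation of $I_p$ and receives a finite
set of messages. A message is a finite string labeled with the neighbor it comes
from. The process then chooses a valuation of $O_p$ and sends finitely many
messages to neighbors. An \emph{implementation} prescribes these choices, for
each process, as a function of what the process has read and received in its
steps so far. A process can count its own steps, but sees neither the global
time nor the flags.

\paragraph{Executions}
The environment chooses at most $b$ \emph{Byzantine} processes and at most $c$
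other, \emph{crashing} processes. A process is \emph{honest} if it is not
Byzantine, and \emph{correct} if it is neither Byzantine nor crashing. At each
time $t\in\nats$, the environment chooses the inputs, the honest processes that
take a step, and the messages they receive. The following rules apply.
\begin{itemize}
\item Honest processes follow the implementation. Their outputs are initially
empty. An output chosen at time~$t$ is shown from time $t+1$ until it is
replaced.
\item A message from an honest process is received only by its addressee, at
most once, and strictly after it was sent.
\item Crashing processes take finitely many steps.
\item Outputs of Byzantine processes, and messages from them, are arbitrary.
\end{itemize}
The \emph{trace} of the execution records the inputs, outputs, and flags at each
time. The flags are constant and identify the Byzantine and crashing processes.

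For $k\ge1$, an execution is \emph{$k$-timely} if every correct process takes a
step in every interval of $k$ time units, and every message sent between correct
processes at time~$t$ is received no later than in the addressee's first step at
a time $\ge t+k$. Such a message thus arrives within $2k$ time units. No timing
assumption is made about faulty processes, not even before they crash.

\begin{definition}[Realizability]
An implementation \emph{realizes} $\psi$ in $\arch$ if for every $k$ there is an
$l$ such that the trace $w$ of every $k$-timely execution satisfies
$(w,l)\models\psi$. The \emph{realizability problem for $\arch$} asks whether a
given specification is realized by some implementation.
\end{definition}

For a designated output $e_p$ of $p$, let
$\ev_p=\neg(e_p\leftrightarrow\X e_p)$. We say that $p$ has an \emph{event} at
the times at which $\ev_p$ holds.

\begin{example}
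Let $b\ge1$ and $p\ne q$. The formula
\[
(\ok_q\rightarrow\G\Fp\,\ev_q)\wedge
\bigl(\ok_p\wedge\ok_q\rightarrow
\F\G(\ev_q\rightarrow\X(\neg\ev_q\U\ev_p))\bigr)
\]
asks $q$ to produce ticks promptly, and eventually to leave room for an event of
$p$ between any two ticks. With $\F$ in place of $\Fp$, it is realizable: $p$
has an event in each step, and $q$ waits longer and longer.

As written, it is not. Suppose that $l$ is the bound for $k=1$. Schedule $p$
every $3l+3$ time units and all other processes always, and deliver messages as
early as possible. If $p$ is declared Byzantine, this execution is $1$-timely,
so $q$ ticks at least twice between consecutive steps of~$p$. If $p$ is declared
correct, the same behavior is $(3l+3)$-timely and violates the second conjunct.
\end{example}

We call $\arch$ \emph{resilient} if $n>3b+2c$ and the graph remains connected
whenever at most $2b+c$ processes are removed.

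\begin{theorem}\label{thm:main}
Let $\arch$ be an architecture.
\begin{enumerate}
\item If $\arch$ is resilient, then the realizability problem for $\arch$ is
\twoexp-complete. For every realizable $\psi$, one can construct a realizing
implementation with $l\le N_\psi\cdot k^5$, where $N_\psi$ is at most doubly
exponential in the size of~$\psi$.
\item If $\arch$ is not resilient, then the realizability problem for $\arch$ is
undecidable, even for \ltl{} specifications.
\end{enumerate}
\end{theorem}

The next three sections prove this theorem. Constants hidden in $O$-notation
depend on $\arch$ only.

\section{Distributed Implementations and Controllers}\label{sec:central}

A controller acts on the processes remotely. It issues commands and later
receives reports, but it does not learn when the commands were executed.

\paragraph{Controllers}
A \emph{command} for $p$ is a function $\gamma\colon2^{I_p}\to2^{O_p}$, and a
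\emph{report} of $p$ is an element of $2^{I_p}$. An \emph{observation}~$o$ is an
infinite sequence of \emph{rounds} $1,2,\dots$. A round begins with one command
for each process that reported in the previous round (for every process in
round~$1$). It ends with one report from each process in some, possibly empty,
set. A report \emph{answers} the latest command for its process. A
\emph{controller} chooses the commands of each round as a function of the
earlier rounds. A process is \emph{$d$-punctual} in $o$ if it never goes more
than $d$ consecutive rounds without reporting.

A \emph{run over $o$} consists of a choice of faulty processes as before, a
trace~$w$ with the corresponding flags, a partition of time into consecutive
nonempty intervals, one for each round, and execution times for some of the
commands. For every honest process~$p$, we require the following.
\begin{itemize}
\item Each command is executed at most once, and not before its round.
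\item An answered command is executed at a time~$t$ no later than the round of
the report, and the report is $w_t\cap I_p$.
\item If $\gamma$ is executed at time~$t$, then
$w_{t+1}\cap O_p=\gamma(w_t\cap I_p)$. The outputs of $p$ are initially empty
and change in no other way.
\item If $p$ is crashing, it reports finitely often.
\end{itemize}
Outputs and reports of Byzantine processes are unconstrained. The run is
\emph{$(d,\lambda)$-bounded} if all correct processes are $d$-punctual and all
rounds have length at most~$\lambda$. A controller \emph{solves} $\psi$ if for
all $d$ and $\lambda$ there is an $l$ such that $(w,l)\models\psi$ for every
$(d,\lambda)$-bounded run over an observation consistent with the controller.

\begin{lemma}\label{lem:centralize}
If $\psi$ is realizable in $\arch$, then some controller solves $\psi$.
\end{lemma}

\begin{proof}
The controller keeps a simulated copy of every process. A command for $p$ stands
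for the next step of its copy. In that step, the copy receives all outstanding
messages that were sent to it in steps reported before the command is issued.
The command maps each input valuation to the output that the implementation
would then choose. When the report arrives, the controller completes the step
with the reported input.

A run now yields an execution with the same trace: honest processes take their
steps when their commands are executed, and the messages from Byzantine
processes are those of their copies. Let the run be $(d,\lambda)$-bounded. Any
$2d+2$ consecutive rounds contain two reports of a given correct process, and
hence one of its steps. A step in which a correct process sends a message in
round~$i$ is reported in a round $i'\le i+d$. A correct addressee reports in
some round between $i'$ and $i'+d$, and has received the message once it takes
its next step. So the execution is $(2d+4)\lambda$-timely, and the bound of the
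implementation for this value serves the controller.
\end{proof}

For the converse, we replicate the controller~\cite{Schneider90}. The
ingredients are known: routing along disjoint paths~\cite{Dolev82}, reliable
broadcast~\cite{Bracha87}, proposals that combine the data of $n-f$
processes~\cite{CKPS01}, and agreement by commit and skip
votes~\cite{Zug,Simplex}. We give the details because we need safety also for
crashing processes, and time bounds that depend only on the correct ones.

\begin{lemma}\label{lem:replicate}
Let $\arch$ be resilient. For every controller there is an implementation such
that the trace of each $k$-timely execution is the trace of an
$(O(k),O(k^3))$-bounded run over an observation consistent with the controller.
\end{lemma}

\begin{proof}
\emph{Routing.} By Menger's theorem, any two nonadjacent processes are joined by
$2b+c+1$ internally disjoint paths. Fix such paths. A message is sent along all
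of them, tagged with the path. Relays forward only what they get from their
predecessor on that path, and the addressee accepts a message once it has
arrived along $b+1$ paths. One of these has no Byzantine relay, so messages of
honest processes cannot be forged. At least $b+1$ paths have only correct
relays, so messages between correct processes arrive within $2nk$ time units.
After replacing $k$ by $2nk$, we may assume that the graph is complete.

\emph{Broadcast.} To \emph{broadcast} a content under a tag, a process sends it
to everybody. Each process echoes to everybody the first content it gets from
that sender under that tag. It announces to everybody that it is ready for a
content after $n-f$ processes have echoed it or $b+1$ have announced it. It
\emph{delivers} the content after $n-f$ have announced it. With $\delta=6k$, we
have:
\begin{itemize}
\item[(B1)] For each sender and tag, the honest processes together deliver at
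most one content. If the sender is honest, it has broadcast that content
earlier.
\item[(B2)] If a correct process broadcasts a content at time~$t$, or an honest
process delivers it at time~$t$, then all correct processes deliver it by time
$t+\delta$.
\end{itemize}
Indeed, a delivery requires an honest announcement, and the first honest
announcement of a content requires $n-f$ echoes. Two sets of $n-f$ processes
share at least $n-2f>b$ processes, hence an honest one, which echoes only once.
This gives (B1). The broadcast of a correct process completes after three
message delays. Among any $n-f$ announcements, at least $b+1$ come from correct
processes. So two message delays after an honest delivery, all correct processes
have announced and delivered. This gives (B2).

A process \emph{knows} a property if it holds for the set of broadcasts that the
process has delivered. Malformed broadcasts are ignored. All properties below
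are monotone in this set. Hence, what an honest process knows at time~$t$, all
correct processes know by time $t+\delta$.

\emph{The protocol.} The processes decide the reports of rounds $1,2,\dots$ in
turn, and each computes the controller's commands from them. A process executes
its first command in its first step. It executes each later command in the step
after it learns that its previous report belongs to a decided round. On
executing its $j$-th command, it broadcasts the input it has read as its $j$-th
report.

Suppose that the rounds before $i$ are decided. The \emph{awaited} report of a
process is its first one not contained in these rounds. On learning that these
rounds are decided, each process broadcasts a \emph{snapshot}: the set of
processes whose awaited reports it has delivered. A snapshot is \emph{valid} if
it and all these reports are delivered.

Round~$i$ is decided in \emph{views} $v=1,2,\dots$, whose leaders rotate
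through~$P$. In each view, the leader may broadcast a proposal, and every
process may broadcast one vote, commit or skip. A view is \emph{committed}
(\emph{skipped}) if it has $n-f$ commit (skip) votes. View~$v$ is
\emph{accepted} in either of two cases.
\begin{itemize}
\item Its proposal names the valid snapshots of $n-f$ processes, and all earlier
views are skipped. Its \emph{value} is the set of awaited reports listed in at
least one of these snapshots.
\item Its proposal names an accepted view $u<v$, and all views strictly between
$u$ and $v$ are skipped. Its value is that of~$u$.
\end{itemize}
View~$v$ is \emph{reached} if there are $n-f$ valid snapshots and every earlier
view is accepted or skipped. Round~$i$ is \emph{decided} if some view is both
accepted and committed, and its reports are the value of that view.

Until it knows that round~$i$ is decided, a process acts as follows for each
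view~$v$ that it knows to be reached. If it is the leader, it names the largest
earlier view it knows to be accepted, or $n-f$ valid snapshots if there is none.
It votes commit as soon as it knows that $v$ is accepted. If this has not
happened within $v$ further steps of its own, it votes skip instead.

\emph{Agreement.} By (B1), we may evaluate all properties on the union of the
broadcasts delivered by honest processes. A committed view~$v$ is not skipped,
since $2(n-f)>n$. So every accepted view after $v$ names a view $u\ge v$, and by
induction has the value of~$v$. Thus decisions are unique.

\emph{Progress.} Let $T_i$ be the first time at which an honest process knows
that round~$i$ is decided, with $T_0=-1$. Consider the times before~$T_i$, and
let $t_v$ be the first time at which a correct process knows that view~$v$ of
round~$i$ is reached. By (B2), $t_1\le T_{i-1}+2\delta$. All correct processes
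vote in view~$v$ by time $t_v+\delta+vk$. Either one of them knows that $v$ is
accepted, or all of them vote skip. Hence $t_{v+1}\le t_v+2\delta+vk$.

Some view $v$ with $2\delta<v\le2\delta+n$ has a correct leader. All correct
processes know by time $t_v+2\delta$ that it is accepted, which is before any of
them can vote skip. So the round is decided by time $t_v+3\delta$, and
$T_i-T_{i-1}=O(k^3)$. Also $T_i>T_{i-1}$, because the decided value uses the
snapshot of a correct process, which was broadcast no earlier than $T_{i-1}$.

\emph{The run.} Let round~$i$ occupy the times $T_{i-1}+1,\dots,T_i$. An honest
process executes a command of round~$i$ after time $T_{i-1}$. By (B1), its
reports in round~$i$ are genuine and were broadcast before~$T_i$. So we have a
run. Suppose that a correct process reports in round~$i$, or that $i=0$. Its
next report is delivered by all correct processes by time $T_i+2\delta+k$. From
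then on, every snapshot of a correct process lists it as long as it is awaited.
Each decided value uses such a snapshot, so the report appears by round
$i+2\delta+k+2$. Hence correct processes are $O(k)$-punctual.
\end{proof}

\begin{corollary}\label{cor:central}
A specification is realizable in a resilient architecture if, and only if, some
controller solves it.
\end{corollary}

\section{Synthesis of Controllers}\label{sec:game}

Fix a resilient architecture and a specification~$\psi$. In particular, every
run has a correct process. We reduce the existence of a controller to a finite
game with an $\omega$-regular winning condition. In this section, $s$ and $t$
denote rounds.

\subsection{Colored Runs}

For a set $M$ of rounds, the \emph{$M$-coloring} of a run starts with $r$ false
and changes the color immediately after each round in~$M$. For $L\subseteq P$,
the pair $(o,M)$ is \emph{good for $L$} if the $M$-coloring satisfies
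$\col(\psi)$ for every run over~$o$ whose correct processes all belong to~$L$.
We read $(o,M)$ as an infinite word with one letter per round.

\begin{lemma}\label{lem:good}
For each $L$, the pairs that are not good for $L$ are recognized by a
nondeterministic B\"uchi automaton with exponentially many states. Moreover,
there is a $\lambda_0$, independent of $o$, $M$, and $L$, such that each such
pair has a violating run whose rounds have length at most~$\lambda_0$.
\end{lemma}

\begin{proof}
Consider an automaton that processes a round by reading its commands, guessing a
nonempty piece of the trace position by position, and then reading the reports
and the membership in~$M$. Its state contains the choice of faulty processes,
the current outputs, the color, and a state of an exponential B\"uchi automaton
for $\neg\col(\psi)$~\cite{VW94}. On reading a command~$\gamma$ for an honest
process, it guesses the input~$x$ on which $\gamma$ will be executed, if at all.
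It stores only the pair $(x,\gamma(x))$ and a bit telling whether the execution
has happened. This suffices to check the conditions on runs, except that
crashing processes report finitely often. For that, it guesses a point after
which they do not report.

The state set $Q$ has exponential size. Contracting the transitions of each
round into one, while recording whether an accepting state was visited, gives
the required automaton. In an accepting computation, the guessed path of each
round can be replaced by a nonempty path of length at most $2|Q|$ that has the
same endpoints and visits an accepting state if the original did. Let
$\lambda_0$ be the maximum of $2|Q|$ over all~$L$.
\end{proof}

\subsection{The Level Game}

For an observation, let $K_p(t)$ be the largest number of consecutive rounds
among $1,\dots,t$ without a report of~$p$. This counter starts at $0$ and grows
by at most one per round. Process~$p$ is $d$-punctual if, and only if, $K_p$
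never exceeds~$d$.

Intuitively, the controller sorts the processes by these counters, as leader
election algorithms do with accusation counters~\cite{ADFT}. For each~$m$, it
maintains a coloring for the hypothesis that all correct processes are among the
$m$ fastest. The game retains only finitely much information about the counters:
their order, the first position at which one has grown, and signals, called
rings, which say that a counter has exceeded an earlier round number. This
information is chosen by the opponent.

\paragraph{Moves}
The players are Eve, who represents the controller, and Adam. They maintain a
list $\pi_t$ of all processes, starting from a fixed list $\pi_0$. For
$0\le m\le n$, let $L_m(t)$ be the set of the first $m$ processes of~$\pi_t$. We
call the numbers $1,\dots,n$ \emph{levels}. Round~$t$ consists of three moves.
\begin{enumerate}
\item Eve chooses the commands.
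\item Adam chooses the reports, a number $i_t\in\{1,\dots,n+1\}$, a list $\pi_t$
that agrees with $\pi_{t-1}$ on the first $i_t-1$ positions, and a set of levels
that \emph{ring}. The levels $m\ge i_t$ are \emph{touched}.
\item Eve places a \emph{mark} and chooses its \emph{height} in
$\{0,\dots,n\}$.
\end{enumerate}
The commands and reports form an observation~$o$. A level is \emph{stable} if it
is touched finitely often. The stable levels are $1,\dots,a$ for some $a\ge0$.
For $m\le a$, position~$m$ is eventually occupied by a fixed process~$p_m$. Let
$L_m=\{p_1,\dots,p_m\}$.

\paragraph{Revoking marks}
Marks stand for color changes, and they lose height as the play goes on. Suppose
that a mark has height $h\ge1$ after round $t-1$. In round~$t$, the first
applicable one of the following rules is used. If neither applies, the height
stays the same.
\begin{itemize}
\item[(R1)] If $L_h(t)\ne L_h(t-1)$, the new height is the largest $h'$ with
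$L_{h'}(t)\subseteq L_h(t-1)$.
\item[(R2)] If level $h$ rings for the second time after the round in which the
mark obtained height~$h$, the new height is $h-1$.
\end{itemize}
Both rules decrease the height, so every mark has a final height. In all cases,
the new height $h'$ satisfies $L_{h'}(t)\subseteq L_h(t-1)$. Let $M_j$ be the
set of rounds whose marks have final height at least~$j$.

\paragraph{Winning condition}
Consider the obligations
\[
A_1,\ E_1,\ A_2,\ E_2,\ \dots,\ A_a,\ E_a,\ A_*,\ E_*
\]
in this order, where the $A$'s belong to Adam and the $E$'s to Eve.
\begin{itemize}
\item[$A_m$:] Process $p_m$ reports infinitely often.
\item[$E_m$:] Infinitely many marks are placed with height at least $m$.
\item[$A_*$:] The levels that ring infinitely often are exactly the unstable
ones.
\item[$E_*$:] For every stable level $j$, the pair $(o,M_j)$ is good for $L_j$.
\end{itemize}
The owner of the first violated obligation loses. If none is violated, Eve wins.
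Thus, Adam may delay the $m$-th process until Eve has marked level $m-1$, and
Eve may wait for that process before she marks level~$m$.

\begin{lemma}\label{lem:solve}
One of the players has a finite-state winning strategy. The winner and such a
strategy can be computed in doubly-exponential time.
\end{lemma}

\begin{proof}
A finite automaton can track the height of a single mark. So the relation
between $M_j$ and the sequence of lists, rings, and initial heights is definable
in monadic second-order logic, by a formula that depends only on $n$ and~$j$.
All obligations but $E_*$ are also definable independently of~$\psi$. By
guessing $j$, $L_j$, and $M_j$ and applying Lemma~\ref{lem:good}, we obtain a
B\"uchi automaton with exponentially many states for the plays won by Adam. Its
alphabet is at most doubly exponential. Determinization~\cite{Piterman07} yields
a parity game of doubly-exponential size with exponentially many priorities.
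Such a game is positionally determined and solvable in doubly-exponential
time~\cite{Zielonka98}.
\end{proof}

A \emph{configuration} of a finite-state strategy between two rounds consists of
its memory state, the list, and the set of processes that have just reported. A
\emph{cycle} is a nonempty interval of rounds that starts and ends in the same
configuration. The opponent of the strategy can repeat a cycle forever. If there
are $B$ configurations and an interval is divided into $B$ nonempty pieces, then
some union of consecutive pieces is a cycle.

\subsection{From Strategies to Controllers}

\begin{lemma}\label{lem:sound}
If Eve has a winning strategy with $N$ configurations, then some controller
solves $\psi$ with $l=O(N(d+1)^2\lambda)$.
\end{lemma}

\begin{proof}
The controller follows Eve's strategy and computes the remaining parts of Adam's
moves from the reports. The list $\pi_t$ sorts the processes by increasing
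$K_p(t)$, with ties broken by~$\pi_0$. The number $i_t$ is the first position of
$\pi_{t-1}$ whose process has $K_p(t)>K_p(t-1)$, or $n+1$ if there is none. This
is a legal move. Let $\kappa_m(t)$ be the $m$-th smallest counter. Level~$m$
rings in round~$t$ if $\kappa_m(t)$ is at least the number of the last round in
which it rang, or if it has never rung.

If level~$m$ is stable, then $\kappa_m$ is bounded. So $p_m$ reports infinitely
often, and the level rings finitely often. If it is unstable, then $\kappa_m$ is
unbounded, because each touch increments a counter whose value is at most
$\kappa_m$. So it rings infinitely often. Hence Adam meets all his obligations,
and therefore Eve meets all of hers.

Consider a $(d,\lambda)$-bounded run. Let $X_t=\{p\mid K_p(t)\le d\}$ and
$u(t)=|X_t|$, so that $X_t=L_{u(t)}(t)$. The sets $X_t$ decrease, and their
limit contains all correct processes. Its size $j\ge1$ is a stable level, and
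the limit is~$L_j$. By $E_*$, the $M_j$-coloring of the run satisfies
$\col(\psi)$. It remains to bound the gaps of~$M_j$.

First, a mark placed in a round $s>d$ with height at least $u(s)$ has height at
least $u(t)$ after every round $t\ge s$, and so $s\in M_j$. Rule (R1) preserves
this invariant, since $L_{u(t)}(t)=X_t\subseteq X_{t-1}\subseteq L_h(t-1)$. If
(R2) applies, then the previous ring of level~$h$ came after~$s$. Hence
$\kappa_h(t)>d$, that is, $u(t)\le h-1$.

Second, such marks are frequent. Call round~$t$ \emph{critical} if the counter
of a process in $X_{t-1}$ grows in it. There are at most $n(d+1)$ critical
rounds. Take an interval of $N(d+1)$ rounds none of which is critical. In it,
$u(t)$ has a constant value~$u$, level~$u$ is not touched, and each of the first
$u$ processes reports in every $d+1$ consecutive rounds. So the interval
contains a cycle in which all of them report. Repeating the cycle satisfies
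$A_1,\dots,A_u$. As Eve wins, it also satisfies $E_u$. Hence a mark is placed
with height at least $u$ in the interval.

It follows that every interval of
\[
g=d+\bigl(n(d+1)+1\bigr)\bigl(N(d+1)+1\bigr)
\]
rounds meets $M_j$. The $M_j$-coloring is thus $g\lambda$-bounded, and
Lemma~\ref{lem:color} gives the bound $l=2g\lambda$.
\end{proof}

\subsection{From Controllers to Strategies}

The converse is harder. The controller may have infinite memory, its bound may
grow arbitrarily fast, and Adam's lists and rings need not reflect the true
counters. Eve has to space her marks according to the \emph{final} values of
these counters. We show that, against a finite-state strategy, she can bound in
advance how far the relevant counters can grow while a mark is not revoked.

\begin{lemma}\label{lem:complete}
If some controller solves $\psi$, then Eve wins the level game.
\end{lemma}

\begin{proof}
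Let $\sigma$ solve $\psi$, and let $l(d)\ge1$ be a bound that $\sigma$
guarantees on $(d,\lambda_0)$-bounded runs. We may assume that $l$ is
nondecreasing. Suppose that Eve does not win. By Lemma~\ref{lem:solve}, Adam has
a winning strategy~$\tau$ with a finite number $B$ of configurations. By
convention, level~$0$ is never touched. No play consistent with $\tau$ has a
cycle of either of the following kinds.
\begin{itemize}
\item[(C1)] Level $m\ge1$ is not touched, a mark is placed with height at least
$m-1$, and the process at position $m$ does not report.
\item[(C2)] Level $m\ge0$ is not touched, level $m+1$ is touched, a mark is
placed with height at least $m$, and some level $h>m$ does not ring.
\end{itemize}
Indeed, repeating (C1) satisfies $E_1,\dots,E_{m-1}$ and violates $A_m$.
Repeating (C2) gives $a=m$, satisfies $E_1,\dots,E_m$, and violates $A_*$. Adam
loses in both cases.

\emph{Eve's moves.} We construct a play against $\tau$ in which Eve takes her
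commands from~$\sigma$. Let $y_0(t)=0$ and, for $m\ge1$,
\[
y_m(t)=\max\{K_p(s)\mid s\le t,\ p\in L_m(s)\}.
\]
This is nondecreasing in both $m$ and $t$. Eve uses nondecreasing functions
$S_1,\dots,S_n$, which we define below. Level~$m$ is \emph{due} in round~$t$ if
$t-s\ge S_m(y_m(t))$, where $s$ is the last earlier round in which a mark was
placed with height at least~$m$, or $s=0$ if there is none. Eve chooses the
largest height~$h$ such that all of the levels $1,\dots,h$ are due.

Let $W_m(x)=1+S_1(x)+\dots+S_m(x)$. Then:
\begin{itemize}
\item[($\ast$)] If $y_m\le x$ throughout an interval of $W_m(x)$ rounds, then a
mark is placed with height at least $m$ in that interval.
\end{itemize}
This is trivial for $m=0$. If it failed for $m$, then level~$m$ would be due in
each of the last $W_{m-1}(x)$ rounds of the interval. By induction, the levels
$1,\dots,m-1$ are all due in one of them, a contradiction.

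We now derive three bounds. The functions in them are nondecreasing, are at
least the identity, and are given by formulas that do not refer to the play.
\emph{Those with index $h$ involve only $B$ and $S_1,\dots,S_{h-1}$.} We write
$(s,t]$ for the rounds $s+1,\dots,t$.

\emph{Claim 1.} There is a function $H_h$ such that $y_h(t)\le H_h(x)$ whenever
$y_h(s)\le x$ and level~$h$ is not touched in $(s,t]$.

Let $H_0(x)=x$ and $H_h(x)=H_{h-1}(x)+B\cdot W_{h-1}(H_{h-1}(x))$. For $h\ge1$,
level $h-1$ is not touched either. So, by induction, $y_{h-1}\le H_{h-1}(x)$
throughout the interval. By ($\ast$) and the absence of (C1), the process at
position~$h$ reports in every $B\cdot W_{h-1}(H_{h-1}(x))$ consecutive rounds of
the interval. After round~$s$, its counter is at most~$x$. So its counter stays
at most $H_h(x)$, which proves the claim.

\emph{Claim 2.} For $h\ge1$, there is a function $G_h$ such that
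$y_h(t)\le G_h(x)$ whenever $y_h(s)\le x$, level~$h$ does not ring in $(s,t]$,
and $L_h(s)=\dots=L_h(t)$.

For $m=h,h-1,\dots,0$, we find a bound $G_{h,m}$ under the additional hypothesis
that level~$m$ is not touched in $(s,t]$. Then $G_h=G_{h,0}$. By Claim~1, we can
take $G_{h,h}=H_h$.

Let $m<h$. By Claim~1, $y_m\le H_m(x)$ throughout. Cut the interval into pieces
of $W=W_m(H_m(x))$ rounds and a shorter remainder. By ($\ast$), a mark is placed
with height at least~$m$ in every full piece. If level $m+1$ were touched in $B$
full pieces, we could divide the interval into $B$ parts, each containing such a
piece, and would find a cycle of kind (C2). Hence level $m+1$ is touched in at
most $BW$ rounds. Each of them increases $y_h$ by at most one, since the set of
the first $h$ processes does not change. On the at most $BW+1$ intervals that
remain, $G_{h,m+1}$ applies. So we let $G_{h,m}(x)$ be the result of applying
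the map $z\mapsto G_{h,m+1}(z)+1$ to $x$ exactly $BW+1$ times.

\emph{Claim 3.} For $h\ge1$, there is a function $\Phi_h$ with the following
property. If a mark is placed in round~$s$ with height~$h$, and its final height
is at least $j\ge1$, then $y_j(t)\le\Phi_h(y_h(s))$ for all~$t$.

For $t\ge s$, let $h(t)$ be the height of the mark after round~$t$, and let
$z(t)=y_{h(t)}(t)\ge y_j(t)$. As $h(t)\le h(t-1)$ and
$L_{h(t)}(t)\subseteq L_{h(t-1)}(t-1)$, we always have $z(t)\le z(t-1)+1$. Call
a round $t>s$ \emph{special} if the height changes in it or level $h(t-1)$
rings. By (R2), there are at most two special rounds for each height, and at
most one for the final height. They divide the rounds after $s$ into at most
$2h$ intervals. By (R1), Claim~2 applies on each of these to the current height.
So we let $\Phi_h$ be the $2h$-fold iterate of
$x\mapsto1+\max_{1\le h'\le h}G_{h'}(x)$.

\emph{The spacing.} We define, successively for $h=1,\dots,n$,
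\[
S_h(x)=l(\Phi_h(x)).
\]
This is not circular, because $\Phi_h$ involves only $S_1,\dots,S_{h-1}$. The
play is now determined, and we show that Eve wins it.

Let $j$ be stable. By Claim~1, $d=\sup_t y_j(t)$ is finite, so ($\ast$) gives
$E_j$. It remains to prove $E_*$ under the assumption that $A_*$ holds. From
some round on, level~$j$ is then neither touched nor rung. A mark placed later
with height at least~$j$ never drops below~$j$, by either rule. So $M_j$ is
infinite.

Let $s<s'$ be in $M_j$, and let $m$ be the smaller of the two heights with which
their marks were placed. Apply Claim~3 to a mark placed with height~$m$. As
$y_m$ is nondecreasing, we get $d\le\Phi_m(y_m(s'))$. Level~$m$ is due in
round~$s'$, and the mark of round~$s$ was placed with height at least~$m$. Hence
\[
s'-s\ \ge\ S_m(y_m(s'))\ =\ l\bigl(\Phi_m(y_m(s'))\bigr)\ \ge\ l(d).
\]
In the same way, $\min M_j\ge l(d)$. Thus every $M_j$-coloring is $l(d)$-spaced.

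If $(o,M_j)$ were not good for $L_j$, Lemma~\ref{lem:good} would provide a
violating run with rounds of length at most~$\lambda_0$. All processes in $L_j$
are $d$-punctual, so this run is $(d,\lambda_0)$-bounded. Since $o$ is
consistent with~$\sigma$, its trace satisfies $\psi$ with respect to $l(d)$. By
Lemma~\ref{lem:color}, its $M_j$-coloring satisfies $\col(\psi)$, a
contradiction. So Eve wins a play against the winning strategy~$\tau$, which is
impossible.
\end{proof}

By Corollary~\ref{cor:central} and Lemmas~\ref{lem:solve}--\ref{lem:complete},
$\psi$ is realizable if, and only if, Eve wins the level game, and this is
decidable in doubly-exponential time. Replicating the controller of
Lemma~\ref{lem:sound} by Lemma~\ref{lem:replicate} gives an implementation with
$l=O(N\cdot k^2\cdot k^3)$, where $N$ is at most doubly exponential. This proves
the upper bounds of Theorem~\ref{thm:main}.

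\section{Lower Bounds}\label{sec:lower}

If $p$ has an event at time~$t$, its \emph{input} is the valuation of $I_p$ at
time~$t$, and its \emph{output} is the valuation of $O_p$ at time $t+1$. The
environment \emph{feeds} a word to $p$ by holding each letter on the inputs of
$p$ until the next event of~$p$.

\begin{lemma}\label{lem:hard}
The realizability problem is \twoexp-hard for every architecture.
\end{lemma}

\begin{proof}
We reduce from single-process \ltl{} realizability~\cite{Rosner}, where each
output may depend on the current input. Give all propositions of a
formula~$\varphi$ to one process~$p$, along with a fresh output~$e_p$. Specify
that, if $p$ is correct, it has infinitely many events and the sequence of their
inputs and outputs satisfies~$\varphi$. Relativizing the operators of $\varphi$
to $\ev_p$ expresses this in polynomial size. A strategy for $\varphi$ yields an
implementation in which every step of $p$ is an event. Conversely, we obtain a
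strategy by simulating a realizing implementation without faults or delays and
feeding it the inputs.
\end{proof}

For undecidability, we use the partition arguments of~\cite{DLS88,FLM86} to
isolate two processes, which then play the roles of the two processes of Pnueli
and Rosner~\cite{PR90}.

\begin{lemma}\label{lem:undec}
If $\arch$ is not resilient, then \ltl{} realizability for $\arch$ is
undecidable.
\end{lemma}

\begin{proof}
We first find disjoint sets $X,Y,Z\subseteq P$, with $X$ and $Y$ nonempty and
$|Z|\le b$, such that $X$ has at most $f$ neighbors outside $X\cup Z$, and $Y$
has at most $f$ neighbors outside $Y\cup Z$. If $2\le n\le3b+2c=2f+b$, partition
$P$ into sets with $1\le|X|,|Y|\le f$ and $|Z|\le b$. Otherwise, removing some
set $W$ of at most $2b+c$ processes disconnects the graph. Let $X$ and $Y$ be
two of the components, and let $Z\subseteq W$ have size $\min(b,|W|)$. Fix
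$p\in X$ and $q\in Y$.

We reduce from the problem whether a finite set of Wang tiles tiles
$\nats\times\nats$, which is undecidable~\cite{Berger66}. Each of $p$ and $q$
gets one private input bit, whose values we call $\mathsf h$ and $\mathsf v$.
Its outputs are an event bit and one proposition per tile. We write
$\mathsf h_p,\mathsf v_p,\mathsf h_q,\mathsf v_q$ for events with their inputs,
and let $D=(\mathsf h_p\mathsf h_q)^*(\mathsf v_p\mathsf v_q)^+$. The
specification has two parts.
\begin{enumerate}
\item Each of $p$ and $q$, if correct, has infinitely many events and outputs
exactly one tile in each.
\item Let both be correct, and consider any finite prefix without simultaneous
events. If its sequence of events is in $D$, then the last tiles of $p$ and $q$
are equal. If it is in $\mathsf h_qD$, then the last tile of $q$ fits to the
right of that of~$p$. If it is in $D\mathsf v_q$, then it fits above that
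of~$p$.
\end{enumerate}
Membership in $D$ is determined by the first letter, the last letter, and the
pairs of adjacent letters. So the specification is first-order definable, and
can be translated into \ltl~\cite{Kamp68}.

Given a tiling, let $p$ and $q$ have an event in each step. After reading
$\mathsf h^x\mathsf v^{y+1}$ they output the tile at $(x,y)$, and after other
words they output any tile. This realizes the specification.

Conversely, take a realizing implementation. For a nonempty word~$u$, consider
the execution $\mathcal E_X(u)$ in which the neighbors of $X$ outside $X\cup Z$
are faulty and send nothing. All other processes are correct, step at all times,
and receive messages as early as possible, and $u$ is fed to~$p$. All remaining
inputs are false. By the first part of the specification, all of $u$ is
consumed. Let $T_p(u)$ be the tile of the event that consumes its last letter.
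Define $\mathcal E_Y(u')$ and $T_q(u')$ symmetrically.

Every interleaving of these events of $p$ and $q$ occurs in a timely execution
in which $Z$ is Byzantine and all other processes are correct. To produce the
next event of~$p$, schedule only~$X$ and continue to replay $\mathcal E_X(u)$
for it. The processes in $Z$ send to $X$ what they send in $\mathcal E_X(u)$,
and messages to $X$ from outside $X\cup Z$ are withheld. To produce the next
event of~$q$, do the same with~$Y$. Processes cannot notice the pauses, so they
behave as in the replayed executions. After this finite prefix, schedule all
correct processes at all times and deliver all messages. The execution is
$k$-timely for some~$k$.

Write $T_p(x,y)$ for $T_p(\mathsf h^x\mathsf v^{y+1})$, and likewise for~$q$.
The second part of the specification now shows that $T_p(x,y)=T_q(x,y)$, that
$T_q(x+1,y)$ fits to the right of this tile, and that $T_q(x,y+1)$ fits above
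it. So $T_p$ is a tiling.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Beyond \prompt}\label{sec:beyond}

Parametric Linear Dynamic Logic (PLDL)~\cite{FZ17} subsumes parametric \ltl{}
(PLTL) and expresses all $\omega$-regular properties. Its formulas are evaluated
with respect to a valuation of several variables, which bound diamond and box
operators. As usual, we require that no variable bounds operators of both kinds.
Realizability is defined as before, with a valuation in place of the bound~$l$.

For every such formula~$\psi$, one can construct an $\omega$-regular set
$\col(\psi)$ of colorings with the following properties
(\cite{FZ17}, see also \cite[Section~5.2]{JTZ}). If $w$ satisfies $\psi$ under a
valuation whose diamond variables are at most~$l$, then every $l$-spaced
coloring of $w$ is in $\col(\psi)$. If an $l$-bounded coloring of $w$ is in
$\col(\psi)$, then $w$ satisfies $\psi$ under the valuation that maps diamond
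variables to $2l$ and all others to~$0$.

Section~\ref{sec:central} preserves traces and so does not depend on the logic.
Apart from the complexity estimate, Section~\ref{sec:game} uses only the
$\omega$-regularity of $\col(\psi)$ and these two properties. Finally,
Lemma~\ref{lem:undec} needs only \ltl.

\begin{corollary}
The realizability problem for $\arch$ with PLTL or PLDL specifications is
decidable if, and only if, $\arch$ is resilient.
\end{corollary}

\section{Conclusion}\label{sec:conc}

We have determined the undirected architectures for which partially synchronous
fault-tolerant protocols can be synthesized from \prompt{} specifications of
their inputs and outputs. For each of them, Byzantine faults, crashes, unknown
delays, and prompt guarantees together leave the complexity of \ltl{} synthesis
unchanged, and state-machine replication is a complete implementation method.

Several questions remain open. We have not classified directed networks. Our
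implementations use unbounded memory and messages, and our results do not cover
the finite-state variant of the problem. Finally, we have made no attempt to
optimize the exponent in the bound $O(k^5)$. It would be interesting to compute,
for a given specification, the best possible growth of $l$ in~$k$.

\end{document}
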